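# Minimax-Optimal Exact Fault-Tolerance in Federated Local SGD under $2f$-Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated optimization with a trusted coordinator and $N$ agents, up to $f$ of which are Byzantine. The non-faulty costs are convex, $L$-smooth and $2f$-redundant, and their average is $\mu$-strongly convex. Gupta, Doan and Vaidya proved that a filtered local SGD method is approximately fault-tolerant if $f/(N-f)\le\mu/(3L)$. Dutta and Doan later obtained exact convergence under the same condition. We determine the sample complexity of the problem. Let $\gamma=1-fL/((N-f)\mu)$, and let $\sigma^2$ bound the variance of the stochastic gradients. For every $\gamma>0$, local SGD with a new filter, *cumulative reweighting*, reaches mean square error $\varepsilon$ in $O(\frac{L}{\mu\gamma^2}\log\frac1\varepsilon)$ rounds. Beyond one stochastic gradient per round, each agent uses
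$$O\Big(\frac{\sigma^2(1+\gamma f)}{\gamma^2\mu^2N\varepsilon}\Big)$$
stochastic gradients. We prove a lower bound for all algorithms that matches this up to an absolute constant whenever $f\le N/3$, which is automatic if $L\ge2\mu$. If $\gamma\le0$ and $\sigma>0$, no finite number of samples suffices in the worst case.

**Index Terms:** Federated optimization, Byzantine fault-tolerance, local SGD, minimax complexity.

## I. Introduction

A coordinator communicates with $N$ agents in synchronous rounds. Agent $i$ has a cost
$$q^i(x)=\mathbb E\,[Q^i(x;X^i)],\qquad x\in\mathbb R^d,$$
which it accesses through stochastic gradients $\nabla Q^i(x;X^i)$. In a round of *local SGD*, the coordinator broadcasts a point. Every agent takes several SGD steps from that point and returns the result.

A fixed but unknown set $\mathcal B$ of at most $f$ agents is Byzantine, where $1\le f<N/2$. These agents may collude, observe all past and current messages, and send anything. We write $\mathcal H$ for the set of non-faulty agents. The goal and the structural condition are those of [1], [3].

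**Definition 1 (Exact fault-tolerance).** An algorithm is exactly fault-tolerant if, for every behavior of the Byzantine agents, its estimates converge to a minimizer $x^\star$ of $\sum_{i\in\mathcal H}q^i$.

**Definition 2 ($2f$-redundancy).** The non-faulty costs are $2f$-redundant if $\sum_{i\in\mathcal S}q^i$ and $\sum_{i\in\mathcal H}q^i$ have the same minimizers for every $\mathcal S\subseteq\mathcal H$ with $|\mathcal S|\ge N-2f$.

Suppose that the non-faulty costs are convex and $L$-smooth, that their average is $\mu$-strongly convex, and that the gradient noise has variance at most $\sigma^2$. Gupta, Doan and Vaidya [1] analyzed local SGD with the *comparative elimination* (CE) filter, which drops the $f$ longest updates of each round. For $f/(N-f)\le\mu/(3L)$, they proved linear convergence with exact gradients, and convergence to a neighborhood of $x^\star$ with stochastic gradients. Dutta and Doan [2] removed the residual error under the same condition on $f$.

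We ask how many faulty agents can be tolerated with stochastic gradients, and how many samples are then needed. The answers involve the quantities
$$\kappa=\frac L\mu,\qquad \gamma=1-\frac{fL}{(N-f)\mu},\qquad \Lambda=\frac{\sigma^2(1+\gamma f)}{\gamma^2\mu^2N}.\tag{1}$$
The condition in [1], [2] is $\gamma\ge2/3$.

Our filter rests on the following observation. Under $2f$-redundancy, a non-faulty agent with a large gradient must pull the iterate toward $x^\star$. If the iterate does not approach $x^\star$, the Byzantine agents have cancelled this pull. When $\gamma>0$, doing so requires a larger total squared norm than that of the non-faulty gradients. Lowering each agent's weight in proportion to its squared norm therefore removes more Byzantine than non-faulty weight. The main difficulty is to make this comparison with statistics averaged over many rounds, along a path that the adversary influences, and with relative error of order $\gamma$.

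### A. Main Contributions

- **Upper bound.** For every $\gamma>0$, our algorithm is exactly fault-tolerant. It reaches mean square error $\varepsilon$ in $O(\kappa\gamma^{-2}\log\frac1\varepsilon)$ rounds, with $O(\Lambda/\varepsilon)$ samples per agent plus one per round. The term $\Lambda/\varepsilon$ carries no logarithm, no dimension factor and no additional power of $\kappa$.
- **Lower bound.** Every algorithm needs $\Omega((1-2f/N)\Lambda/\varepsilon)$ samples per agent. For $\gamma\le0$ and $\sigma>0$, the worst-case error does not tend to zero with the number of samples.

| | Condition on $\frac f{N-f}$ | Rounds | Samples per agent (leading term) |
|---|---|---|---|
| [1], with mini-batches | $\le\frac{\mu}{3L}$ | $O(\kappa^2\log\frac1\varepsilon)$ | $O(\frac{\sigma^2}{\mu^2\varepsilon}\log\frac1\varepsilon)$ |
| [2] | $\le\frac{\mu}{3L}$ | $O(1/\varepsilon)$ | $O(1/\varepsilon)$, no speedup in $N$ |
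| Theorem 2 | $<\frac\mu L$ | $O(\frac{\kappa}{\gamma^2}\log\frac1\varepsilon)$ | $O(\Lambda/\varepsilon)$ |
| Theorem 3, for $f\le N/3$ | $<\frac\mu L$ is necessary | any | $\Omega(\Lambda/\varepsilon)$ |

The constants in the row for [2] are polynomial in $L$, $1/\mu$ and $\sigma$. In the range $\gamma\ge2/3$ covered by [1], [2], we have $\Lambda=\Theta(\sigma^2f/(\mu^2N))$. There the sample bound improves on [1] by a factor of order at least $N/f>3\kappa$.

### B. Related Work

The closest results are [1], [2]. The role of $2f$-redundancy was identified by Gupta and Vaidya [3], whose gradient filter tolerates a fraction of faults of order $\mu/L$ with exact gradients. The CE filter is analyzed for non-convex costs in [4].

Our assumptions imply $(G,B)$-gradient dissimilarity with $G=0$ and $B^2=\kappa-1$. In that model, Karimireddy, He and Jaggi [5] proved convergence with stochastic gradients for $G=0$ and $f/N=O(1/B^2)$. Allouah et al. [6] showed, for $G>0$, that $f/N<1/(2+B^2)$ is necessary. For $B^2=\kappa-1$ this is the condition $\gamma>0$, so the location of the threshold is not new. Recent work in related models treats acceleration [7] and error bounds for robust SGD [8]. To our knowledge, none of these papers determines the sample complexity up to the threshold.

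Shi et al. [9] study oracle complexity for strongly convex local costs with uniformly bounded dissimilarity, measuring the gradient norm. The noise terms in their upper and lower bounds differ by a factor $\kappa^{3/2}$. Alistarh, Allen-Zhu and Li [10] treat identical costs with almost surely bounded noise.

We use several known ideas:

- Monitoring each agent's running sums of gradients and inner products comes from [10]. The value of history is also the theme of [11].
- Removing more faulty than non-faulty mass is the standard invariant of filters in robust statistics, as in [12].
- We use linearly increasing averaging weights [13], restarts on shrinking balls [14], and majority selection among repeated runs [15].
- Our lower bound combines a three-group quadratic construction like that of [6] with rare large noise, as in [11].

The new parts are the filter's two scores, their analysis for all $\gamma>0$, and the matching bounds.

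## II. Local SGD with Cumulative Reweighting

The algorithm is given $N,f,L,\mu,\sigma$ with $\gamma>0$, a point $z_0$, and a bound $R_0\ge\|z_0-x^\star\|$. Remark 3 removes the need for $R_0$. Put
$$\lambda=\frac{L}{1-\gamma^2},\qquad m_0=\gamma f.$$

Algorithm 1 receives a ball of radius $R$ containing $x^\star$ and seeks a point within $R/6$ of $x^\star$. It works in *phases* of $K$ rounds. During a phase, each agent has a fixed weight $w_i\in[0,1]$. The rescaled iterates $u_1,\dots,u_K$ lie in the unit ball, and $\Pi$ denotes projection onto that ball.

Let $p_k=2k/(K(K+1))$ and $(a)_+=\max\{a,0\}$. For a sequence $y=(y_1,\dots,y_K)$ of vectors, define
$$\bar y=\sum_kp_ky_k,\qquad c(y)=\sum_kp_k\langle y_k,u_k-\bar u\rangle,\qquad v=\sum_kp_k\|u_k-\bar u\|^2,$$
$$\Phi(y)=\|\bar y\|^2+\big(-2c(y)-v\big)_+ .\tag{2}$$
The first term of $\Phi$ measures the average update. The second detects updates that violate the monotonicity of convex gradients. To limit the influence of a single agent, we also define
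$$[y]_k=\max_{j\le k}\max\Big\{\Big\|\sum_{l\le j}p_ly_l\Big\|,\ \Big|\sum_{l\le j}p_l\langle y_l,u_l\rangle\Big|,\ \Big(\sum_{l\le j}p_l^2\|y_l\|^2\Big)^{1/2}\Big\},$$
and write $[y]=[y]_K$.

**Algorithm 1: Shrink$(z,R,\delta)$, for $0<\delta\le1$.**

Set $w_i=1$ for all $i$, and $m=m_0$. While $m\le2f$, run the following phase.

1. *Parameters.* Set $u_1=0$ and
$$t=\frac m{1000},\qquad K=\Big\lceil\frac{5120\,\kappa f^2}{t^2}\Big\rceil,\qquad T=1+\Big\lfloor\frac{16\Lambda\sqrt{m_0/m}}{\delta^2R^2K}\Big\rfloor,$$
$$s=\frac{\sigma}{\lambda R\sqrt T},\qquad \alpha=\frac{\delta m_0}{(2+s)NLT}.$$

2. *Rounds.* For $k=1,\dots,K$:
   - (a) The coordinator broadcasts $x_k=z+Ru_k$. Agent $i$ sets $x^i_{k,0}=x_k$, runs
   $$x^i_{k,l+1}=x^i_{k,l}-\alpha\nabla Q^i(x^i_{k,l};X^i_{k,l}),\qquad l=0,\dots,T-1,$$
   and returns $x^i_{k,T}$.
   - (b) The coordinator forms $\hat g^i_k=(x_k-x^i_{k,T})/(\alpha T\lambda R)$. It sets $g^i_k=\hat g^i_k$ if $[\hat g^i]_k\le4$, and $g^i_k=0$ otherwise.
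   - (c) It sets $G_k=\sum_iw_ig^i_k$ and $u_{k+1}=\Pi(u_k-p_kG_k/t)$.

3. *Filter.* Compute
$$W=\Big(\sum_kp_k^2\|G_k\|^2\Big)^{1/2},\qquad E=\sum_iw_i\Phi(g^i),\qquad S=(2+\gamma)f-\sum_i(1-w_i).$$
   - (a) If $W>t$, let $\psi_i=W^{-1}\sum_kp_k^2\langle g^i_k,G_k\rangle$. Multiply each $w_i$ by $1-\frac14(\psi_i-\frac t{4f})_+$.
   - (b) If $W\le t$ and $E\le S/100$, return $z+R\bar u$.
   - (c) If $W\le t$ and $E>S/100$, multiply each $w_i$ by $1-\Phi(g^i)/32$.

4. Replace $m$ by $m+t/32$.

If the loop ends without returning, return $z$.

Step 3(a) penalizes agents that jointly make the path oscillate. Step 3(c) penalizes agents that hold it away from $x^\star$. The full method calls Algorithm 1 on balls of decreasing radius.

**Algorithm 2: Local SGD with cumulative reweighting.**

For $j=0,\dots,J-1$:

1. Set $R_j=2^{-j}R_0$ and $\delta_j=0.6^{J-j}$.
2. Run Shrink$(z_j,R_j,\delta_j)$ five times in succession.
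3. Let $z_{j+1}$ be an output that has at least three of the five outputs, itself included, within distance $R_j/3$. If there is none, let $z_{j+1}=z_j$.

Return $z_J$.

## III. Main Results

Throughout, we assume $2f$-redundancy and the three conditions below. The theorems are proved in the appendix.

**Assumption 1 (Smooth convex costs).** For each $i\in\mathcal H$, $q^i$ is convex and $\nabla q^i$ is $L$-Lipschitz.

**Assumption 2 (Strong convexity).** The average $|\mathcal H|^{-1}\sum_{i\in\mathcal H}q^i$ is $\mu$-strongly convex.

**Assumption 3 (Noise).** Each sample of a non-faulty agent is independent of the other such samples and of everything that precedes it. For all $x$ and $i\in\mathcal H$,
$$\mathbb E\nabla Q^i(x;X^i)=\nabla q^i(x),\qquad \mathbb E\|\nabla Q^i(x;X^i)-\nabla q^i(x)\|^2\le\sigma^2 .$$

This is the setting of [1]. There, convexity of the local costs is stated in the introduction and used in the proof of Theorem 4.

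**Remark 1.** As observed in [1], [3], $\nabla q^i(x^\star)=0$ for every $i\in\mathcal H$. To see this, take $\mathcal S\subseteq\mathcal H\setminus\{i\}$ of size $N-2f$. The point $x^\star$ minimizes the sums over both $\mathcal S$ and $\mathcal S\cup\{i\}$. Co-coercivity of smooth convex gradients [16, Theorem 2.1.5] then gives
$$\|\nabla q^i(x)\|^2\le L\langle\nabla q^i(x),x-x^\star\rangle\le L^2\|x-x^\star\|^2.\tag{3}$$

### A. Deterministic Setting

**Theorem 1.** *Let $\sigma=0$ and $f/(N-f)<\mu/L$. There is an absolute constant $C$ such that Algorithm 2 uses at most $C\kappa J/\gamma^2$ rounds and satisfies*
$$\|z_J-x^\star\|^2\le C\,4^{-J}R_0^2 .$$
*This remains true if $T$ in Step 1 is replaced by any positive integer.*

For comparison, Theorems 1 and 2 of [1] require $\gamma\ge2/3$ and guarantee that the error is halved in $O(\kappa^2)$ rounds.

### B. Stochastic Setting

#### 1) The upper bound

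**Theorem 2.** *Let $f/(N-f)<\mu/L$. There is an absolute constant $C$ such that, for every behavior of the Byzantine agents, Algorithm 2 satisfies*
$$\mathbb E\|z_J-x^\star\|^2\le C\,4^{-J}R_0^2 .$$
*It uses at most $C\kappa J/\gamma^2$ rounds and at most $C(\kappa J/\gamma^2+4^J\Lambda/R_0^2)$ stochastic gradients per agent.*

*In particular, for $0<\varepsilon\le R_0^2/2$, mean square error $\varepsilon$ is reached in $O(\kappa\gamma^{-2}\log(R_0^2/\varepsilon))$ rounds with*
$$O\Big(\frac{\sigma^2(1+\gamma f)}{\gamma^2\mu^2N\varepsilon}+\frac\kappa{\gamma^2}\log\frac{R_0^2}\varepsilon\Big)\tag{4}$$
*stochastic gradients per agent.*

If Algorithm 2 is run for $J=1,2,\dots$ in turn, the mean square errors are summable. The outputs then converge to $x^\star$ almost surely, which is exact fault-tolerance.

#### 2) The lower bound

The next theorem covers every algorithm, possibly randomized, in which agents learn about their costs only through stochastic gradients. Communication and computation are unrestricted.

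**Theorem 3.** *Let $1\le f<N/2$, $0<\mu\le L$ and $\sigma,R_0>0$. Consider an algorithm in which each agent evaluates at most $M\ge1$ stochastic gradients. There are quadratic costs satisfying all our assumptions, with $\|z_0-x^\star\|\le R_0$, and a Byzantine strategy, for which the output $\hat x$ obeys*
$$\mathbb E\|\hat x-x^\star\|^2\ge
\begin{cases}\dfrac3{16}\min\Big\{R_0^2,\ \Big(1-\dfrac{2f}N\Big)\dfrac{\Lambda}{32M}\Big\}&\text{if }\gamma>0,\\[3mm] \dfrac3{16}R_0^2&\text{if }\gamma\le0.\end{cases}$$

**Remark 2.** Let $\gamma>0$ and $f\le N/3$. Take $\varepsilon<3R_0^2/16$ small enough that the first term of (4) dominates. By Theorems 2 and 3, the optimal number of samples per agent is
$$\Theta\Big(\frac{\sigma^2}{\mu^2\varepsilon}\Big(\frac1{\gamma^2N}+\frac f{\gamma N}\Big)\Big),$$
with absolute constants. As the threshold is approached, the cost grows like $1/\gamma$ while $\gamma\ge1/f$, and like $1/\gamma^2$ after that. The two theorems differ by more than a constant only when $f/N\to1/2$, which forces $\kappa\to1$. We do not close that gap.

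**Remark 3 (Unknown $R_0$).** One extra round suffices to choose $R_0$. Each agent reports the median norm of three stochastic gradients at $z_0$. Let $g$ be the $(f+1)$-th largest report, and set $R_0=2g/(\gamma\mu)+r_0$ for a fixed $r_0>0$.

Write $e=\|z_0-x^\star\|$. The non-faulty gradient norms are at most $Le$ and sum to at least $|\mathcal H|\mu e$. Hence at least $f+1$ of them are at least $\gamma\mu e$. The event $R_0<e$ requires $e>r_0$, and by Chebyshev's inequality it has probability at most $3(f+1)(2\sigma/(\gamma\mu e))^4$. On this event the final error is at most $e+2R_0\le3e$. It therefore adds at most $432(f+1)\sigma^4/(\gamma^4\mu^4r_0^2)$ to the mean square error, and we choose $r_0$ to make this at most $\varepsilon$.

Finally, $g$ is at most the largest non-faulty report, so $\mathbb Eg\le Le+\sigma\sqrt{3N}$. Thus (4) holds in expectation, with only the argument of the logarithm changed.

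## Summary

Under $2f$-redundancy, local SGD with cumulative reweighting is exactly fault-tolerant whenever $f/(N-f)<\mu/L$. With noisy gradients, no algorithm has a uniform convergence guarantee outside this range. Inside it, our sample complexity is optimal up to an absolute constant for $f\le N/3$ and small target error. We do not claim that the number of rounds is optimal. The numerical constants were chosen to simplify the proofs and are too large for direct practical use.

## Appendix: Proofs

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Sections A–C analyze one phase of Algorithm 1, assuming $\|z-x^\star\|\le R$. Expectations there are conditional on the history before the phase, so the weights are constants.

### A. Notation and Basic Bounds

By (1), $\lambda\ge L$ and $(N-f)\mu/\lambda=(1+\gamma)f$. Since $N-f>N/2$ and $0<\gamma<1$,
$$\lambda m_0\ge\gamma\mu N/4,\qquad NL/\lambda\le4\kappa f.\tag{5}$$
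Let $P_k=\sum_{l\le k}p_l$. Then $P_K=1$ and $p_k/P_k=2/(k+1)$, so
$$p_k\le\frac2K,\qquad\sum_kp_k^2\le\frac2K,\qquad\sum_k\frac{p_k^2}{P_k}\le\frac4K,\qquad\sum_{l<k}p_l^2\le p_kP_{k-1}.\tag{6}$$

Put $u^\star=(x^\star-z)/R$, $e_k=u_k-u^\star$, and
$$V=\sum_kp_k\|e_k\|^2=v+\|\bar u-u^\star\|^2,\qquad Z(y)=\sum_kp_k\langle y_k,e_k\rangle=c(y)+\langle\bar y,\bar u-u^\star\rangle .$$
We have $-2\langle\bar y,\bar u-u^\star\rangle\le\|\bar y\|^2+\|\bar u-u^\star\|^2$ and $-2c(y)\le(-2c(y)-v)_++v$. Hence every sequence $y$ satisfies
$$-2Z(y)\le\Phi(y)+V.\tag{7}$$

For a given path $(u_k)$, the map $y\mapsto[y]$ is a seminorm with
$$[y]\le\sum_kp_k\|y_k\|,\qquad|c(y)|\le2[y],\qquad|Z(y)|\le2[y].$$
The quantity $[\hat g^i]_k$ is nondecreasing in $k$, so Step 2(b) ensures $[g^i]\le4$ for every agent. It follows that $|Z(g^i)|\le8$, $\Phi(g^i)\le32$ and $|\psi_i|\le4$. The last two bounds keep the weights in $[0,1]$.

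Projection is nonexpansive, so $\|e_{k+1}\|^2\le\|e_k-p_kG_k/t\|^2$. Summing over $k$ and using $\|e_1\|\le1$ gives
$$\sum_{i=1}^Nw_iZ(g^i)\le\frac t2+\frac{W^2}{2t}.\tag{8}$$

We track the weights through
$$A=(1+\gamma)f-\sum_{i\in\mathcal H}(1-w_i),\qquad F=f-\sum_{i\in\mathcal B}(1-w_i),\qquad D=A-F.$$
Then $F\ge\sum_{\mathcal B}w_i\ge0$, $S=A+F$ and $D\le A\le2f$. Initially $D=m_0$.

For $i\in\mathcal H$, let $h^i_k=\nabla q^i(x_k)/(\lambda R)$, and put $Y=\sum_{\mathcal H}w_iZ(h^i)$. By (3),
$$\|h^i_k\|\le2,\qquad\|h^i_k\|^2\le\frac L\lambda\langle h^i_k,e_k\rangle,\qquad\langle h^i_k,e_k\rangle\le\|e_k\|^2 .$$
Assumption 2 gives $\sum_{\mathcal H}\langle h^i_k,e_k\rangle\ge(1+\gamma)f\|e_k\|^2$. Therefore
$$Y\ge AV,\qquad\sum_{i\in\mathcal H}w_i\sum_kp_k\|h^i_k\|^2\le\frac L\lambda Y\le Y.\tag{9}$$

### B. The Noise in One Phase

**Lemma 1.** *There is a random variable $\mathcal N\ge0$ with $\mathbb E\mathcal N\lesssim\delta\sqrt{m_0m}$ such that:*

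*(a) $\sum_{\mathcal H}w_iZ(g^i)\ge Y-\mathcal N$;*

*(b) $\sum_{\mathcal H}w_i\Phi(g^i)\le Y+\mathcal N$;*

*(c) if $W>t$, both $\sum_{\mathcal H}w_i\psi_i$ and $\sum_{\mathcal H}w_i(\psi_i-\frac t{4f})_+$ are at most $t\sqrt{Y/(640f)}+\mathcal N$.*

*Proof.* All sums over agents in this proof run over $\mathcal H$. We prove each inequality up to nonnegative error terms of mean $O(\delta\sqrt{m_0m})$, and let $\mathcal N$ be the sum of these terms.

Put $\tau=s^2/K$. The choice of $T$ and (5) give
$$N\tau\le\delta^2\sqrt{m/m_0}\;\frac{m_0^2}{1+m_0}.$$
Since $m\ge m_0$ and $\delta\le1$,
$$N\tau\le\delta\sqrt{m_0m},\qquad\sqrt{N\tau}\le\delta\sqrt{m_0m}.\tag{10}$$
Thus any error term of mean $O(N\tau+\sqrt{N\tau}+\delta m_0)$ is admissible.

*Step 1: local steps.* Write $\hat g^i_k=h^i_k+\xi^i_k+\beta^i_k$, where
$$\xi^i_k=\frac1{T\lambda R}\sum_{l<T}\big(\nabla Q^i(x^i_{k,l};X^i_{k,l})-\nabla q^i(x^i_{k,l})\big),$$
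$$\beta^i_k=\frac1{T\lambda R}\sum_{l<T}\big(\nabla q^i(x^i_{k,l})-\nabla q^i(x_k)\big).$$
Let $\mathcal P_k$ be the history before the samples of round $k$ are drawn. It determines $u_1,\dots,u_k$. Given $\mathcal P_k$, the vectors $\xi^i_k$ are independent across $i\in\mathcal H$, have mean zero, and have second moment at most $s^2$.

Let $r=\max_{l\le T}(\mathbb E\|x^i_{k,l}-x_k\|^2)^{1/2}$, which is finite. Split each local gradient into $\nabla q^i(x_k)$, the change in the true gradient, and the noise. Minkowski's inequality gives
$$r\le\alpha T(2\lambda R+Lr+s\lambda R).$$
Since $\alpha TL\le1/2$, we get $r\le2\alpha T\lambda R(2+s)$. Hence $b_i=\sum_kp_k\|\beta^i_k\|$ satisfies
$$\mathbb Eb_i\le\frac{Lr}{\lambda R}\le\frac{2\delta m_0}N .$$

*Step 2: truncation.* Let $y^i=h^i+\xi^i$, $\nu_i=[\xi^i]$ and $\rho_i=[g^i-y^i]$. Doob's $L^2$ inequality and (6) give $\mathbb E\nu_i^2\le18\tau$.

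If Step 2(b) never discards a message of agent $i$, then $\rho_i\le b_i$. Otherwise $4<[\hat g^i]\le2+\nu_i+b_i$, so $\nu_i>1$ or $b_i>1$. In that case $\rho_i\le[g^i]+[y^i]\le6+\nu_i$. In both cases $\rho_i\le7(\nu_i^2+b_i)$, so $\sum_i\rho_i$ is admissible.

Using $\|\bar g^i\|^2-\|\bar y^i\|^2\le2\langle\bar g^i,\bar g^i-\bar y^i\rangle\le8\rho_i$, we obtain
$$Z(g^i)\ge Z(y^i)-2\rho_i,\qquad\Phi(g^i)\le\Phi(y^i)+12\rho_i.\tag{11}$$
The martingale sum $\sum_iw_iZ(\xi^i)$ has second moment at most $8N\tau$. Together with (11), this proves (a).

*Step 3: the first term of $\Phi$.* We omit the index $i$ where possible. Let $\bar y_k=P_k^{-1}\sum_{l\le k}p_ly_l$, and use the same notation for other sequences. The vector $a_k=\bar y_k-p_k\xi_k/P_k$ is $\mathcal P_k$-measurable. By convexity of the squared norm,
$$P_k\|a_k\|^2\le P_{k-1}\|\bar y_{k-1}\|^2+p_k\|h_k\|^2,$$
where the first term on the right is absent for $k=1$. Expanding $P_k\|\bar y_k\|^2=P_k\|a_k+p_k\xi_k/P_k\|^2$ and telescoping yields
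$$\|\bar y\|^2\le\sum_kp_k\|h_k\|^2+2\sum_kp_k\langle a_k,\xi_k\rangle+\sum_k\frac{p_k^2}{P_k}\|\xi_k\|^2.\tag{12}$$
The last sum has mean at most $4\tau$.

By (6), $\mathbb E\|a_k\|^2\le8+2s^2p_k/P_k$. So the martingale sum $\sum_iw_i\sum_kp_k\langle a^i_k,\xi^i_k\rangle$ has second moment at most
$$Ns^2\sum_kp_k^2\Big(8+\frac{2s^2p_k}{P_k}\Big)\le16N(\tau+\tau^2).$$
With (9) and (12), this shows that $\sum_iw_i\|\bar y^i\|^2$ is at most $Y$ plus an admissible error.

*Step 4: the second term of $\Phi$.* The gradient $\nabla q^i$ is monotone and $\sum_kp_k(u_k-\bar u)=0$. Subtracting the gradient at $z+R\bar u$ therefore shows that $c(h^i)\ge0$. It remains to bound $\sum_iw_i(-2c(\xi^i)-v)_+$.

For $k\ge2$, put $\omega_k=p_kP_{k-1}/P_k$ and $\tilde u_k=u_k-\bar u_{k-1}$. For any sequence $y$, the quantity $\sum_{l\le k}p_l\langle y_l,u_l\rangle-P_k\langle\bar y_k,\bar u_k\rangle$ vanishes at $k=1$ and equals $c(y)$ at $k=K$. Its increment at step $k$ is $\omega_k\langle y_k-\bar y_{k-1},\tilde u_k\rangle$. Hence
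$$c(\xi)=\sum_{k\ge2}\omega_k\langle\xi_k-\bar\xi_{k-1},\tilde u_k\rangle,\qquad v=\sum_{k\ge2}\omega_k\|\tilde u_k\|^2 .$$
Let $I_i=-2\sum_{k\ge2}\omega_k\langle\xi^i_k,\tilde u_k\rangle$. Since $2\langle\bar\xi_{k-1},\tilde u_k\rangle\le2\|\bar\xi_{k-1}\|^2+\|\tilde u_k\|^2/2$,
$$(-2c(\xi^i)-v)_+\le(I_i-v/2)_++2\sum_{k\ge2}\omega_k\|\bar\xi^i_{k-1}\|^2.\tag{13}$$
By (6), the last term has mean at most $2s^2\sum_kp_k^2/P_k\le8\tau$.

For the first term, we use the fact that all agents share the same $v\in[0,1]$. If $v=0$, every $I_i$ is zero. Otherwise $v\in(r/2,r]$ for one $r\in\{1,\frac12,\frac14,\dots\}$.

For each fixed $r$ in this set, let $I^r_i$ retain only the terms of $I_i$ for which $\sum_{2\le l\le k}\omega_l\|\tilde u_l\|^2\le r$. This condition is $\mathcal P_k$-measurable. The $k$-th term has conditional variance at most $8\tau\omega_k\|\tilde u_k\|^2$. Thus $I_i^r$ is a martingale sum whose conditional variances total at most $8\tau r$.

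Define $\varphi_r(x)=\sqrt{x^2+r^2/16}-r/4$. It satisfies
$$\varphi_r(0)=0,\qquad\varphi_r(x)\ge(x-r/4)_+,\qquad|\varphi_r'|\le1,\qquad\varphi_r''\le4/r .$$
Apply $\varphi_r$ to the partial sums of $I^r_i$, and split each increment into its conditional mean and a centered part. By Taylor's theorem, the conditional means total at most $(2/r)\cdot8\tau r=16\tau$. The centered parts are conditionally independent across agents. By the Lipschitz bound, their conditional variances total at most $8\tau r$ for each agent. Therefore
$$\sum_iw_i\varphi_r(I^r_i)\le16N\tau+\mathcal M_r,\qquad\text{where }\ \mathbb E\mathcal M_r^2\le8N\tau r .$$

When $v\in(r/2,r]$, we have $I_i=I^r_i$ and $(I_i-v/2)_+\le\varphi_r(I^r_i)$. So in every case
$$\sum_iw_i(I_i-v/2)_+\le16N\tau+\sum_r|\mathcal M_r| .$$
The right side has mean $O(N\tau+\sqrt{N\tau})$, because $\sum_r\sqrt r<4$. Together with (11), (13) and Step 3, this proves (b).

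*Step 5: the scores $\psi_i$.* Regard $\eta_i=(p_k\xi^i_k)_k$ and $U=(p_kG_k/W)_k$ as vectors in $\mathbb R^{Kd}$. Then $\|U\|=1$, and
$$\psi_i\le\Big(\sum_kp_k^2\|h^i_k\|^2\Big)^{1/2}+\langle\eta_i,U\rangle+\rho_i .$$
By Cauchy–Schwarz, (5), (6), (9) and the choice of $K$,
$$\sum_iw_i\Big(\sum_kp_k^2\|h^i_k\|^2\Big)^{1/2}\le\sqrt{\frac{2NLY}{\lambda K}}\le\sqrt{\frac{8\kappa fY}K}\le t\sqrt{\frac Y{640f}} .$$
Also $\sum_iw_i\langle\eta_i,U\rangle\le\|\sum_iw_i\eta_i\|$, and this norm has mean at most $\sqrt{2N\tau}$. This proves the first bound in (c).

For the second, let $\Gamma$ be the Gram matrix of the $\eta_i$, and let $\Gamma^\circ$ be its off-diagonal part. Let $w'_i=w_i$ if $\langle\eta_i,U\rangle>t/(4f)$, and $w_i'=0$ otherwise. Put $\theta=\sum_iw'_i$. Since $\sum_i(w'_i)^2\le\theta$, we have $\|\sum_iw_i'\eta_i\|^2\le\operatorname{tr}\Gamma+\theta\|\Gamma^\circ\|_{\mathrm F}$. Consequently
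$$\sum_iw_i\Big(\langle\eta_i,U\rangle-\frac t{4f}\Big)_+\le\sqrt{\operatorname{tr}\Gamma}+\sqrt{\theta\|\Gamma^\circ\|_{\mathrm F}}-\frac{\theta t}{4f}\le\sqrt{\operatorname{tr}\Gamma}+\frac ft\|\Gamma^\circ\|_{\mathrm F}.\tag{14}$$
This holds for every unit vector $U$, so the dependence of $U$ on the noise does not matter.

We have $\mathbb E\operatorname{tr}\Gamma\le2N\tau$. For $i\ne j$, the entry $\Gamma_{ij}=\sum_kp_k^2\langle\xi^i_k,\xi^j_k\rangle$ is a martingale sum, and conditional independence gives
$$\mathbb E\Gamma_{ij}^2\le s^4\sum_kp_k^4\le8\tau^2/K .$$
As $\sqrt K\ge f/t$, the right side of (14) has mean at most $\sqrt{2N\tau}+3N\tau$. This proves (c). ∎

### C. Progress in One Phase

**Lemma 2.** *Suppose that $D\ge m$ at the start of the phase and that $\mathcal N\le t/16$. Then either the phase returns a point within $R/6$ of $x^\star$, or it does not return and increases $D$ by at least $t/32$.*

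*Proof.* The hypothesis gives $m\le D\le A\le S\le2A$ and $t\le f$. The change in $D$ equals the Byzantine weight removed minus the non-faulty weight removed.

*Case 1: $W>t$.* By Lemma 1(a), (8) and $|Z(g^i)|\le8$,
$$Y\le\frac t{16}+\frac t2+\frac{W^2}{2t}+8f\le\frac{10fW^2}{t^2}.$$
Both sums in Lemma 1(c) are therefore at most $W/8+t/16\le W/4$. Since $\sum_{i=1}^Nw_i\psi_i=W$ and $\sum_{\mathcal B}w_i\le f$,
$$\sum_{i\in\mathcal B}w_i\Big(\psi_i-\frac t{4f}\Big)_+\ge\frac{3W}4-\frac t4\ge\frac W2 .$$
Step 3(a) thus increases $D$ by at least $\frac14(\frac W2-\frac W4)\ge t/16$.

*Case 2: $W\le t$.* Write $E=E_{\mathcal H}+E_{\mathcal B}$ for the non-faulty and Byzantine parts of $E$. Combine Lemma 1(a) with (8), and apply (7) to the Byzantine agents. This gives
$$Y-\mathcal N\le t+\tfrac12(E_{\mathcal B}+FV).$$
By (9), $V\le Y/A$. Since $2-F/A=1+D/A$, we obtain
$$E_{\mathcal B}\ge\Big(1+\frac DA\Big)Y-2t-2\mathcal N.\tag{15}$$

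Suppose that $E\le S/100$. By (15), $Y\le E+3t$. Hence
$$\|\bar u-u^\star\|^2\le V\le\frac{S}{100A}+\frac{3t}A\le0.023<\frac1{36},$$
and Step 3(b) returns a point within $R/6$ of $x^\star$.

Suppose instead that $E>S/100\ge A/100$. Let $X=E_{\mathcal B}-E_{\mathcal H}$. Lemma 1(b), (15) and $D\le A$ give
$$X\ge\frac DAE_{\mathcal H}-2t-4\mathcal N\ge\frac D{2A}(E-X)-3t .$$
Therefore
$$\Big(1+\frac D{2A}\Big)X\ge\frac D{200}-3t\ge2t,$$
so $X\ge t$. Step 3(c) increases $D$ by $X/32\ge t/32$. ∎

### D. Proof of Theorems 1 and 2

**Lemma 3.** *Shrink$(z,R,\delta)$ always returns a point within $R$ of $z$. It uses $O(\kappa/\gamma^2)$ rounds and $O(\kappa/\gamma^2+\Lambda/(\delta^2R^2))$ samples per agent. If $\|z-x^\star\|\le R$, then, conditionally on any earlier history, the output is within $R/6$ of $x^\star$ with probability at least $1-C_0\delta$. Here $C_0$ is an absolute constant.*

*Proof.* The first claim holds because $\|\bar u\|\le1$.

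Phase $n=0,1,\dots$ has $m=m_n=(1+1/32000)^nm_0$. It uses $K\lesssim\kappa f^2/m_n^2$ rounds and
$$KT\le K+\frac{16\Lambda}{\delta^2R^2}\sqrt{m_0/m_n}$$
samples per agent. Summing these geometric series, with $f/m_0=1/\gamma$, gives both counts.

By Lemma 1 and Markov's inequality, the probability that some executed phase has $\mathcal N>t/16$ is
$$\lesssim\sum_n\delta\sqrt{m_0/m_n}\lesssim\delta .$$
Suppose that no executed phase does. Initially $D=m$, and Lemma 2 preserves $D\ge m$. Since $D\le2f$, the loop condition $m\le2f$ never fails. As $m$ grows geometrically, some phase must return. By Lemma 2, its output is within $R/6$ of $x^\star$. ∎

*Proof of Theorem 2.* Suppose that $\|z_j-x^\star\|\le R_j$. Call an output of stage $j$ *good* if it lies within $R_j/6$ of $x^\star$. By Lemma 3 and successive conditioning, three or more outputs fail to be good with probability at most $10(C_0\delta_j)^3$.

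If at least three outputs are good, each of them qualifies in Step 3 of Algorithm 2. Moreover, every qualifying output lies within $R_j/3$ of a good one. Hence $\|z_{j+1}-x^\star\|\le R_j/2=R_{j+1}$.

If $j$ is the first stage at which this conclusion fails, then
$$\|z_J-x^\star\|\le R_j+\sum_{l\ge j}R_l\le3R_j .$$
Summing over the first failing stage,
$$\mathbb E\|z_J-x^\star\|^2\le R_J^2+90\,C_0^3R_J^2\sum_{j<J}(4\cdot0.6^3)^{J-j}\lesssim R_J^2,$$
because $4\cdot0.6^3=0.864<1$.

The bounds on rounds and samples follow from Lemma 3 and
$$\sum_{j<J}\frac1{\delta_j^2R_j^2}=\frac1{R_J^2}\sum_{j<J}1.44^{-(J-j)}\lesssim\frac{4^J}{R_0^2}.$$
Choosing the least $J$ with $C4^{-J}R_0^2\le\varepsilon$ gives (4). ∎

*Proof of Theorem 1.* When $\sigma=0$ we have $\tau=0$, so (10) holds for every $T\ge1$. The error analysis uses the particular value of $T$ nowhere else. Once the sequence of Byzantine messages is fixed, the execution is deterministic. The bound of Theorem 2 therefore holds for every execution. ∎

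### E. Proof of Theorem 3

We take $d=1$ and $z_0=0$. For larger $d$, use the corresponding isotropic quadratics, with the shift and the noise along one coordinate.

*Parameters.* If $\gamma>0$, put
$$\Delta=(N-f)\mu-fL=\gamma(N-f)\mu,\qquad j=\lfloor\gamma f\rfloor,\qquad h=\frac{\Delta+jL}{N-2f+j}.$$
Then $0<h\le L$, because $\Delta\le(N-2f)L$. If $\gamma\le0$, put $j=0$ and let $h\in(0,L]$ be arbitrary for now. In both cases
$$(f-j)L+(N-2f+j)h\ge(N-f)\mu.\tag{16}$$

Partition the agents into two groups $\mathcal I_0,\mathcal I_1$ of size $f-j$ and a group $\mathcal C$ of size $N-2f+2j$. Set
$$p=\frac{j+1}{4M|\mathcal C|}\le\frac14,\qquad r=\min\Big\{R_0,\frac{\sigma\sqrt p}h\Big\}.$$
Draw a table of independent Bernoulli$(p)$ variables $\zeta_{i,l}$, for $i\in\mathcal C$ and $1\le l\le M$. The *noisy oracle* answers the $l$-th query $x$ of agent $i\in\mathcal C$ with
$$hx-\frac{hr}p\,\zeta_{i,l}.$$
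This is an unbiased stochastic gradient of $\frac h2(x-r)^2$, with variance at most $h^2r^2/p\le\sigma^2$.

In both scenarios below, the agents in $\mathcal I_0$ follow the protocol with the exact gradient $Lx$. Those in $\mathcal I_1$ follow it with the exact gradient $L(x-r)$.

*Scenario 1.* All agents in $\mathcal C$ follow the protocol with the noisy oracle. The Byzantine set consists of $\mathcal I_0$ and $j$ fixed agents of $\mathcal C$. Every non-faulty cost has the unique minimizer $r$.

*Scenario 0.* The table is drawn before the execution. Let $\mathcal C'$ be the set of agents whose row is nonzero. The Byzantine set consists of $\mathcal I_1$ and $j$ agents of $\mathcal C$, chosen to include $\mathcal C'$ whenever $|\mathcal C'|\le j$. These $j$ agents follow the protocol with the noisy oracle. The other agents of $\mathcal C$ have the exact gradient $hx$. Every non-faulty cost has the unique minimizer $0$.

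In each scenario there are $f$ Byzantine agents. The non-faulty costs are $2f$-redundant, since they share a unique minimizer. Assumptions 1 and 3 hold by construction, and (16) gives Assumption 2. Scenario 0 is a mixture, over tables, of valid instances with fixed Byzantine sets.

*Comparison.* Use the same table and the same internal randomness in both scenarios. If $|\mathcal C'|\le j$, the two executions coincide. By Markov's inequality,
$$\Pr(|\mathcal C'|\ge j+1)\le\frac{|\mathcal C|Mp}{j+1}=\frac14 .$$
Since $\hat x^2+(\hat x-r)^2\ge r^2/2$, the two mean square errors sum to at least $3r^2/8$. Hence some valid instance has mean square error at least $3r^2/16$.

If $\gamma\le0$, choose $h$ so small that $r=R_0$. This proves the second case.

If $\gamma>0$, we use
$$jL\le\gamma fL\le\Delta,\qquad j+1\ge\frac{1+\gamma f}2,\qquad(N-2f+j)^2\ge(N-2f)|\mathcal C| .$$
Together with $\Delta\le\gamma N\mu$, these give
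$$\frac{\sigma^2p}{h^2}=\frac{\sigma^2(j+1)(N-2f+j)^2}{4M|\mathcal C|(\Delta+jL)^2}\ge\frac{\sigma^2(1+\gamma f)(N-2f)}{32M\Delta^2}\ge\Big(1-\frac{2f}N\Big)\frac\Lambda{32M},$$
which proves the first case. ∎
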